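# ZonoSample: How Many Shared Generators Does a Deep GPT Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured zonotopes make transformer verification affordable by confining most generators to one token and sharing only $m$ generators across tokens. We determine how large $m$ must be. For stable causal transformers with $L$ blocks and long contexts, the best worst-case ratio $W$ of output radius to input radius satisfies $\ln W=\min\{L^{1/2},(L^2/m)^{1/3}\}$, up to logarithmic factors. Thus about $L^2$ shared generators are necessary and sufficient for polynomial growth. The upper bound comes from ZonoSample, which subsamples and reweights the cross-token generators. The lower bound holds for every choice of enclosures, on a GPT network whose end-to-end Jacobian is the identity. We also show that analyses which map noise symbols linearly, as the standard reductions do, stay at $\ln W=\Theta(\sqrt{L\ln S})$ until $m$ is polynomial in the context length $S$.

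## 1 Introduction

A zonotope verifier tracks how each source of uncertainty affects each activation (Singh et al., 2018). For a transformer with $S$ tokens of width $d$, the input alone takes $S^2d^2$ coefficients. ZonoGPT (Duong et al., 2026) avoids this cost with *structured zonotopes*, which have generators local to each token and at most $m$ shared generators. Its memory does not grow with depth, and it verifies models with 24 blocks.

However, nothing indicates how to choose $m$. ZonoGPT derives it from a memory limit. Its algorithm, as printed, starts without shared generators, and its fused transforms create none. Work on order reduction asks which generators to discard and how to enclose them, but gives no guarantee for a budget far below the dimension $Sd$ (Appendix B).

In this paper, we ask **how much precision $m$ shared generators can buy across $L$ causal blocks**. We consider networks whose true Jacobians stay bounded, so that any growth of the bounds is caused by the abstraction.

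**Contributions.** With the two network constants of §2 held fixed, we prove:

1. **An upper bound** (§4). ZonoSample attains $\ln W=\tilde O(\min\{L^{1/2},(L^2/m)^{1/3}\})$, and $W=O(L\ln S)$ once $m=\tilde\Omega(L^2)$. The budget depends only logarithmically on $S$ and $d$, whatever the rank of the attention matrices.
2. **A matching lower bound** (§5.2). It allows unlimited local generators, unlimited computation, and advance knowledge of the network.
3. **A barrier for linear symbol maps** (§5.3). Boxing, absorption and their variants cannot realize this gain with fewer than about $S^{1/8}/\sqrt L$ shared generators.

These results are asymptotic and worst-case. Their constants are too large to predict behavior at the size of GPT-2, and we report no experiments.

## 2 Background

**Structured Zonotopes.** Let $n=Sd$ and $\mathbb B=[-1,1]^n$. A structured zonotope centered at zero is
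$$Z=\{H\epsilon:\|\epsilon\|_\infty\le1\},$$
where each column of $H$ is either *shared* or *local*. A local column is supported on one token. The interval term of ZonoGPT is a special case of local columns (Duong et al., 2026, Lemma 1).

We write $\operatorname{rad}(Z)=\max_{z\in Z}\|z\|_\infty$. For $b\in\mathbb R^S_{\ge0}$, $\operatorname{Box}(b)$ has radius $b(i)$ in every coordinate of token $i$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Networks.** Let $J_t$ be the Jacobian of block $t$ along the unperturbed run, and let $J_{t,s}=J_t\cdots J_{s+1}$, with $J_{t,t}=I$. Under the causal mask, $J_t=D_t+K_t$, where $D_t$ is block diagonal and $K_t$ is strictly block lower triangular. Let $e_{j,a}$ be coordinate $a$ of token $j$.

**Definition 1 (Stable and diffuse networks).** A network is *$\kappa$-stable* if $\|J_{t,s}\|_\infty\le\kappa$ for all $s\le t$. It is *$\alpha$-diffuse* if $\sum_{a=1}^d\|K_te_{j,a}\|_\infty\le\alpha/j$ for all $t$ and $j$.

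Stability is an assumption on the model. Diffuseness follows from the architecture: LayerNorm bounds the attention scores, so the attention weights are $P_{ij}=O(1/i)$, and the dependence of token $i$ on an earlier token $j$ carries a factor $P_{ij}$. The resulting $\alpha$ depends on the weights, the width and the LayerNorm constant, but not on $S$ or $L$.

**Definition 2 (Chain).** An *$m$-chain* is a sequence of structured zonotopes with $Z_0=\mathbb B$ and $Z_t\supseteq J_tZ_{t-1}$. Each has at most $m$ shared generators and any number of local ones. The *radius* of the chain is $W=\operatorname{rad}(Z_L)$. The chain is *linear* if its generator matrices satisfy
$$J_tH_{t-1}=H_t\Gamma_t\quad\text{for some }\Gamma_t\text{ with }\|\Gamma_t\|_\infty\le1 .$$

In a linear chain, the new noise symbols are linear functions of the old ones. This is the containment certificate of Sadraddini and Tedrake (2019). Keeping a generator, boxing it in any frame, and absorbing it into other generators all have this form. In particular, the enclosures built by ZonoGPT's fused transforms, recentered and divided by the input radius, form a linear chain.

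## 3 Motivating Example

Take four scalar tokens and repeat four blocks. The first applies $x_2\leftarrow x_2+x_1$ and $x_4\leftarrow x_4+x_3$, and the second undoes it. The third applies $x_3\leftarrow x_3+x_2$, and the fourth undoes it. Each round computes the identity.

**Local generators.** If cross-token terms are boxed, successive rounds give the radii
$$(1,1,1,1)\to(1,3,7,3)\to(1,5,17,17)\to(1,7,31,51).$$
The growth is only polynomial, because an error can move forward at most three times.

A longer context allows more hops. Split it into $k$ windows of equal length in $\ln i$. A hop between adjacent windows has strength about $(\ln S)/k$, and $k$ hops can be scheduled in about $(L/k)^k$ ways. This suggests a radius of $(L\ln S/k^2)^k$, which peaks at $k\approx\sqrt{L\ln S}$.

**Shared generators.** Suppose each window keeps $m/k$ of its cross-token generators, chosen at random and scaled up. Only the sampling error must be boxed, which weakens each hop by a factor of about $\sqrt{m/k}$. The peak moves to $k\approx(L^2\ln^2S/m)^{1/3}$. The next two sections turn both heuristics into upper and lower bounds.

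## 4 The ZonoSample Approach

Algorithm 1 propagates the token-local part $\Lambda$ through the diagonal blocks exactly and stores the cross-token generators in *buckets*. It also accepts remainder radii $\rho_t\ge0$ with $\sum_{t=0}^L\rho_t\le1$. A chain is the case $\rho_0=1$.

> **Algorithm 1: Sampled bound propagation** (parameters $k\ge1$, integer $p\ge0$)
>
> 1. $\Lambda\leftarrow\rho_0\mathbb B$, and $b(i)\leftarrow\rho_0$ for every token $i$.
> 2. For $t=1,\dots,L$:
>    - Multiply every stored shared generator by $J_t$.
>    - For each group (§4.2), put the generators $\kappa\, b(j)K_te_{j,a}$ of its tokens $j$ into a new bucket of level 0.
>    - Set $\beta(i)\leftarrow\rho_t$ for every $i$, and **Compress** each new bucket (§4.1).
>    - While a group has two buckets of equal level, unite them into a bucket of the next level and **Compress** it.
>    - Set $\Lambda\leftarrow D_t\Lambda+\operatorname{Box}(\beta)$ and $b\leftarrow b+\beta$.
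>    - Output $Z_t$, the Minkowski sum of $\Lambda$ and all buckets.

### 4.1 Sampled Reduction

We write a new generator as $\omega u$, with *weight* and *atom*
$$\omega=\kappa^2b(j)\|K_te_{j,a}\|_\infty,\qquad u=\frac{K_te_{j,a}}{\kappa\|K_te_{j,a}\|_\infty}.$$
Zero generators are ignored. Later Jacobians act on the atom and leave the weight unchanged. By stability the atom stays in $\mathbb B$, and by causality it stays supported on tokens after $j$.

**Lemma 1 (Sampling).** Let $v_1,\dots,v_p$ be independent copies of a finitely supported random vector $v\in[-1,1]^n$. Some outcome satisfies, for all $y$,
$$\Big|\frac1p\sum_{a=1}^p|\langle v_a,y\rangle|-\mathbb E|\langle v,y\rangle|\Big|\le\eta\|y\|_1,\qquad \eta=6\sqrt{\ln(2n)/p}.$$

This is a standard uniform convergence bound, proved in §A.1. For a bucket of total weight $Q$, let $v$ be an atom drawn in proportion to its weight. **Compress** replaces the bucket by the $p$ atoms of Lemma 1, each with weight $Q/p$. It adds $\eta Q$ to $\beta(i)$ for every *target* $i$ of the group. If $p=0$, it deletes the bucket and adds $Q$ instead.

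### 4.2 Groups and Radius Bound

Put
$$\mu=\alpha\sum_{j\le S}\frac1j,\qquad A=\kappa^2\mu L,\qquad \ell=\lfloor\log_2L\rfloor+1,\qquad F(i)=\prod_{j<i}\Big(1+\frac{k\alpha}{\mu j}\Big).$$
Token $j$ belongs to group $w=\lfloor\log_2F(j+1)\rfloor$. The targets of group $w$ are the tokens $i$ with $F(i)\ge2^w$. They include every token that comes after a member of the group.

**Theorem 1 (Upper bound).** For a $\kappa$-stable, $\alpha$-diffuse network and $m\ge0$, let
$$k=\max\Big\{1,\ \min\Big\{\sqrt{8A},\ 24\Big(\frac{A^2\ell^3\ln(2n)}{m}\Big)^{1/3}\Big\}\Big\}.$$
For a suitable $p$, Algorithm 1 keeps at most $m$ shared generators and guarantees, for all $t$,
$$Z_t\supseteq J_tZ_{t-1}+\rho_t\mathbb B,\qquad \operatorname{rad}(Z_t)\le\overline W:=2(\kappa+A)e^{2k}.$$
In particular, $m\ge24^3A^2\ell^3\ln(2n)$ gives $\overline W\le15(\kappa+A)$.

*Proof sketch.* We show by induction that $b(i)\le2(1+k/L)^tF(i)$ after block $t$. The weights telescope over both tokens and blocks, and each unit of weight is compressed at most $\ell$ times. The full proof is in §A.2.

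**Corollary 1 (Nonlinear blocks).** Suppose every block differs from its linearization by at most $C_0\|v\|_\infty^2$ in each coordinate at displacement $v$. For every input radius $r\le1/(4C_0L\overline W^2)$, Algorithm 1 yields sound enclosures of the nonlinear network with radius at most $2r\overline W$.

*Proof.* Take $\rho_0=1/2$ and $\rho_t=1/(2L)$, and scale all sets by $2r$. Each remainder is at most $C_0(2r\overline W)^2\le r/L=2r\rho_t$. ∎

### 4.3 Complexity

**Space complexity.** There are at most $d(L+1)$ local generators per token. The stored sets therefore take $O(Sd(m+dL))$ coefficients.

**Time complexity.** The sample in Lemma 1 can be found by exhaustive search, checking each containment vertex by vertex. This takes exponential time. Polynomial time is possible with a larger budget and with symbols that range over Euclidean balls, a device used by Bonaert et al. (2021).

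**Theorem 2 (Polynomial-time variant).** Let the symbols of each bucket range over a Euclidean ball. A deterministic algorithm with polynomially many arithmetic operations then achieves the containments of Theorem 1 with radius at most $15(\kappa+A)$. It uses $O((1+A)^4\ell^5\ln(2n))$ shared generators.

*Proof sketch.* It suffices to match each bucket's second-moment matrix entrywise, which can be done deterministically. The full proof is in §A.3.

## 5 Worst-Case Evaluation

From here on, $c$ and $C$ denote small and large absolute constants.

### 5.1 Benchmark

**Lemma 2 (Benchmark network).** Let $k$ be an integer with $\ln S\le k\le L$, and let $S\ge CL^4$. There is a 4-stable, 1-diffuse network $\mathcal N_k$ with $J_{L,0}=I$. It consists of $L$ pre-LayerNorm causal attention blocks with two heads and width $2S+2$. All its attention scores on the unperturbed input lie in $[-1,1]$.

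The network is the example of §3, with tokens replaced by windows and hops replaced by dense sign matrices (§A.4). MLP blocks with zero output weights can be inserted without affecting the results. Its exact first-order output radius is 1.

### 5.2 RQ1: Are $L^2$ Shared Generators Necessary?

**Theorem 3 (Lower bound).** Suppose $L\ge\ln S$, $m\le L^2/\ln S$ and $S\ge CL^4(m+1)^3$. For some $k$, every $m$-chain for $\mathcal N_k$ satisfies
$$\ln W\ge c\min\Big\{\sqrt{L\ln S},\ \Big(\frac{L^2\ln^2S}{m}\Big)^{1/3}\Big\}.$$

*Proof sketch.* Any $2m+1$ tokens support a functional that annihilates the shared generators both before and after a block. This forces the chain to divide its budget among the windows. A window that receives $m_w$ generators slows its growth by at most $O(\sqrt{m_w+1})$. The geometric mean of the window radii therefore grows however the budget is divided. The full proof is in §A.6.

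### 5.3 RQ2: Can Linear Symbol Maps Use Them?

**Theorem 4 (Linear barrier).** Suppose $L\ge\ln S$ and $S\ge CL^4(m+1)^8$, and let $k=\lceil\sqrt{L\ln S}\rceil$. Every linear $m$-chain for $\mathcal N_k$ satisfies
$$\ln W\ge c\sqrt{L\ln S}.$$

*Proof sketch.* Inputs in a subspace of codimension $m$ leave all new shared symbols at zero, so the local generators must cover their images. For almost every token, this subspace contains an input on which the hop has a constant fraction of its full strength. The full proof is in §A.7.

### 5.4 RQ3: How Tight Are the Bounds?

Consider 4-stable, 1-diffuse networks with $\ln S\le L\le cS^{1/10}$ and width at most $2S+2$. The best worst-case radius is as follows.

| Shared generators | All chains | Linear chains, while $S\ge CL^4(m+1)^8$ |
|---|---|---|
| $m\le\sqrt{L\ln S}$ | $\ln W=\Theta(\sqrt{L\ln S})$ | $\ln W=\Theta(\sqrt{L\ln S})$ |
| $\sqrt{L\ln S}\le m\le L^2/\ln S$ | $\ln W=\tilde\Theta((L^2/m)^{1/3})$ | $\ln W=\Theta(\sqrt{L\ln S})$ |
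| $m\ge CL^2\ln^3S\,\ln^3L$ | $W=O(L\ln S)$ | $\ln W=\Theta(\sqrt{L\ln S})$ |

In the middle row, the two bounds on $\ln W$ differ by a factor $O(\ln L\,\ln^{1/3}S)$. The upper bound for linear chains is Algorithm 1 with $p=0$.

For example, let $S=L^{40}$ and $m=L^3$. ZonoSample has radius $O(L\ln L)$ on every network in the class. Every linear chain has radius $\exp(\Omega(\sqrt{L\ln L}))$ on the benchmark.

## 6 Conclusion

At long contexts, structured zonotopes need about $L^2$ shared generators to keep their bounds polynomial, and they can reach this budget only through containments that have no linear certificate. Our lower bounds concern block-by-block enclosures, not backward passes, and they use a width proportional to the context length. We leave open the trade-off at fixed width, and whether $\tilde O(L^2)$ generators can be found in deterministic polynomial time.

## A Proofs

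### A.1 Sampling

*Proof of Lemma 1.* Let $\Delta(y)$ be the difference inside the absolute value, and let $\xi_a$ be independent uniform signs. We apply symmetrization, contraction and Massart's finite-class bound, in that order (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.8). For either sign,
$$\mathbb E\sup_{\|y\|_1\le1}\pm\Delta(y)\le\frac2p\,\mathbb E\sup_{\|y\|_1\le1}\sum_a\xi_a|\langle v_a,y\rangle|\le\frac2p\,\mathbb E\Big\|\sum_a\xi_av_a\Big\|_\infty\le2\sqrt{\frac{2\ln(2n)}p}.$$
Both suprema are nonnegative, so $\mathbb E\sup|\Delta|\le4\sqrt{2\ln(2n)/p}\le\eta$. Homogeneity extends the bound to all $y$. ∎

### A.2 Upper Bound

*Proof of Theorem 1.* Write $\Lambda_t,b_t,\beta_t$ for the values after block $t$, with $\beta_0=\rho_0$.

**Soundness.** The product $D_{t,s}=D_t\cdots D_{s+1}$ is the block-diagonal part of $J_{t,s}$, so $\|D_{t,s}\|_\infty\le\kappa$. Hence
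$$\Lambda_t=\sum_{s\le t}D_{t,s}\operatorname{Box}(\beta_s)\subseteq\operatorname{Box}(\kappa b_t).$$
It follows that $J_t\Lambda_{t-1}\subseteq D_t\Lambda_{t-1}+K_t\operatorname{Box}(\kappa b_{t-1})$. The last term is the sum of the new buckets.

A bucket has support function $Q\,\mathbb E|\langle v,y\rangle|$, which depends only on the target coordinates of $y$. By Lemma 1, the bucket lies in its compressed version plus a box of radius $\eta Q$ on the targets. For $p=0$, it lies in the box of radius $Q$ on the targets.

**Parameters.** Since $F(S+1)\le e^k$, there are at most $1+k/\ln2\le3k$ groups. A bucket of level $r$ collects $2^r$ blocks. So each group stores at most $\ell$ buckets, and each unit of weight is compressed at most $\ell$ times.

Let $\chi$ bound the total radius added per unit of weight. We choose $p$ so that
$$8\chi A\le k^2.\tag{1}$$

- If $k^2\ge8A$, take $p=0$ and $\chi=1$.
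- Otherwise $k^3\ge24^3A^2\ell^3\ln(2n)/m$. This forces $m\ge3k\ell$, since $m<3k\ell$ would give $k^4\ge64A^2$. Take $p=\lfloor m/(3k\ell)\rfloor\ge m/(6k\ell)$ and $\chi=\ell\eta$. Then $8\chi A\le48\ell A\sqrt{6k\ell\ln(2n)/m}\le k^2$.

In both cases at most $3k\ell p\le m$ shared generators are stored.

**Induction.** Put $\nu=k/L$. We claim that $b_t(i)\le2(1+\nu)^tF(i)$, which holds at $t=0$. Assume it for all blocks before $t$.

We have $(\alpha/j)F(j)=(\mu/k)(F(j+1)-F(j))$. Each group is an interval of tokens, so these terms sum to at most $2^{w+1}\mu/k$ over group $w$. The total weight that group $w$ receives in blocks $1,\dots,t$ is therefore
$$Q_w\le2\kappa^2\sum_{s=1}^t(1+\nu)^{s-1}\cdot\frac{2^{w+1}\mu}{k}\le\frac{2A}{k^2}(1+\nu)^t\,2^{w+1}.$$
Token $i$ is a target only of groups with $2^w\le F(i)$. For these groups, $\sum_w2^{w+1}\le4F(i)$. By (1),
$$b_t(i)\le1+\frac{8\chi A}{k^2}(1+\nu)^tF(i)\le2(1+\nu)^tF(i).$$

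**Radius.** The local part has radius at most $2\kappa e^{2k}$. The shared part has radius at most its total weight. Telescoping over all tokens bounds that weight by $(2A/k^2)(1+\nu)^tF(S+1)\le2Ae^{2k}$. ∎

### A.3 Polynomial-Time Variant

*Proof of Theorem 2.* Let a compressed bucket represent the set
$$\Big\{Qp^{-1/2}\sum_{a=1}^p\epsilon_au_a:\|\epsilon\|_2\le1\Big\}.$$
Its radius is at most $Q$. Its support function is $Q(y^\top\hat Vy)^{1/2}$, where $\hat V=p^{-1}\sum_au_au_a^\top$.

Compress is applied either to a new bucket or to the sum of two compressed buckets. In both cases, Cauchy–Schwarz bounds the support function by $Q(y^\top Vy)^{1/2}$, where $V=\mathbb E\,vv^\top$ and $v$ is drawn in proportion to weight.

Let $\zeta=\sqrt{4\ln(2n)/p}$. By Hoeffding's inequality, $p$ independent draws give $\max_{ij}|\hat V_{ij}-V_{ij}|\le\zeta$ with probability at least $1-2n^2e^{-p\zeta^2/2}=1/2$. The method of conditional expectations, applied to the $2n^2$ exponential moments in this bound, finds such draws in polynomial time (Raghavan, 1988). Then
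$$(y^\top Vy)^{1/2}\le(y^\top\hat Vy)^{1/2}+\sqrt\zeta\,\|y\|_1 .$$
Thus §A.2 applies with $\eta=\sqrt\zeta$. Taking $k=1$ and $p=\lceil4(8\ell A)^4\ln(2n)\rceil$ satisfies (1), with at most $3\ell p$ shared generators. ∎

### A.4 Benchmark Network

*Proof of Lemma 2.*

**Windows.** Put $\lambda=\ln S/(2k+2)$, so that $1/L\le\lambda\le1/2$. Define
$$s_w=2\lfloor\sqrt S\,e^{w\lambda}/2\rfloor,\qquad I_w=\{s_w+1,\dots,s_{w+1}\}\quad(0\le w\le k).$$
The size $N_w=|I_w|$ is even, and $N_w\ge\sqrt Se^{w\lambda}\lambda-2\ge\sqrt Se^{w\lambda}\lambda/2$. Hence
$$N_w\ge\frac{\sqrt S}{2L},\qquad\frac{N_{w-1}}{s_{w+1}}\ge\frac\lambda6.\tag{2}$$

**Sign matrices.** For $1\le w\le k$, apply Lemma 1 to $N_{w-1}/2$ uniform sign vectors in $\mathbb R^{I_w}$. Use these vectors and their negatives as the columns of $X^w\in\{\pm1\}^{I_w\times I_{w-1}}$. Every row of $X^w$ sums to zero.

A uniform sign vector $v$ satisfies $\|y\|_2/\sqrt2\le\mathbb E|\langle v,y\rangle|\le\|y\|_2$ (Szarek, 1976). Using (2) and $\ln(2S)\le2L$, we get
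$$\frac{\|y\|_2}{\sqrt2}-\delta\|y\|_1\le\frac{\|(X^w)^\top y\|_1}{N_{w-1}}\le\|y\|_2+\delta\|y\|_1,\qquad\delta=17LS^{-1/4}.\tag{3}$$

**Blocks.** Let $M^{\rm odd}\in\mathbb R^{S\times S}$ equal $X^w/s_{w+1}$ on $I_w\times I_{w-1}$ for each odd $w$, and zero elsewhere. Define $M^{\rm even}$ in the same way. Let $M_t$ run through
$$M^{\rm odd},\ -M^{\rm odd},\ M^{\rm even},\ -M^{\rm even}$$
for $\lfloor L/4\rfloor$ rounds, and let $M_t=0$ afterwards. Each $M_t$ is strictly lower triangular, has zero row sums, and satisfies $|(M_t)_{ij}|\le1/i$ and $M_t^2=0$.

**Realization.** For $0\le a\le S$, let $f_a=e_{2a+1}-e_{2a+2}\in\mathbb R^{2S+2}$ and $\varphi_a(x)=\langle f_a,x\rangle/2$. The unperturbed state of token $i$ is $f_i$.

Give LayerNorm zero bias and gain $\sqrt{\tau+2/d}$, where $\tau$ is its stabilizing constant. Then $\operatorname{LN}(f_i)=f_i$. Also, $\varphi_0\circ\operatorname{LN}$ has value $0$ and derivative $\varphi_0$ at $f_i$.

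The functionals $\varphi_1,\dots,\varphi_S$ read off a one-hot position. Heads of dimension $S+1$ can therefore realize any score matrix. Give the two heads the scores $\ln(1\pm i(M_t)_{ij}/2)$. Because the rows of $M_t$ sum to zero, the attention weights are $1/i\pm(M_t)_{ij}/2$ for $j\le i$.

Both heads use the value $\varphi_0\circ\operatorname{LN}$, and they write along $f_0$ and $-f_0$ respectively. All values vanish on the unperturbed input. So the block fixes that input, and derivatives of the attention weights do not contribute:
$$J_t=I+M_t\otimes f_0\varphi_0 .$$
This network is 1-diffuse. Blocks cancel in pairs, so $J_{L,0}=I$ and every $J_{t,s}$ reduces to at most two factors of norm at most 2. ∎

### A.5 Growth Across Windows

Apply $\varphi_0$ to every token. An $m$-chain for $\mathcal N_k$ becomes a sequence of sets in $\mathbb R^S$,
$$Y_t=G_t[-1,1]^m+\operatorname{Box}(b_t),\qquad Y_t\supseteq(I+M_t)Y_{t-1}.$$
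Here $b_t$ now denotes the projected local radii. We have $b_0=1$, and $b_L(i)\le W$ because $\|\varphi_0\|_1=1$. A window is *active* at block $t$ if the rows of $M_t$ in it are nonzero.

Both lower bounds maintain numbers $B_0,\dots,B_k$, initially 1, and a shrinking set of *live* tokens, initially all tokens. The invariant is
$$b_t(i)\ge B_w\quad\text{for every live }i\in I_w.\tag{4}$$
If every window retains a live token, the final values satisfy $B_w\le W$.

**Lemma 3 (Growth).** Suppose $B_0=1$ throughout. Suppose that in each round, every $B_w$ with $w\ge1$ increases by at least
$$\frac{\lambda B_{w-1}}{30\sqrt{m_w+1}},$$
where $B_{w-1}$ is taken at the start of the round. The numbers $m_w\ge0$ may depend on the round, and they satisfy $\sum_wm_w\le4m'$. If all $B_w\le W$ at the end, then
$$\ln W\ge c\min\Big\{k,\ \frac{L\ln S}{\sqrt{k^2+m'k}}\Big\}.$$

*Proof.* Assume $W\le e^k$, since otherwise we are done. In one round, $B_w$ is multiplied by at least $1+x_w$, where
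$$x_w=\frac{\lambda B_{w-1}}{30B_w\sqrt{m_w+1}}.$$
The ratios $B_{w-1}/B_w$ multiply to $1/B_k\ge e^{-k}$. By the AM–GM inequality applied to the $m_w+1$, the geometric mean of the $x_w$ is at least
$$x=\frac{\lambda}{30e\sqrt{1+4m'/k}}.$$
The function $u\mapsto\ln(1+e^u)$ is convex and increasing. So the geometric mean of $B_1,\dots,B_k$ grows by a factor of at least $1+x$ in each round. Hence $\ln W\ge\lfloor L/4\rfloor\ln(1+x)\ge Lx/16$. Finally, use $\lambda\ge\ln S/(4k)$. ∎

### A.6 Lower Bound for All Chains

*Proof of Theorem 3.* Let $k_*$ be the minimum in the statement. The hypotheses give $\ln S\le k_*\le L$. Take $k=\lceil k_*\rceil$.

We discard at most $4m$ tokens per block. By (2), (3) and $S\ge CL^4(m+1)^3$, for every $w$,
$$\Big(\delta+\frac{4mL}{N_w}\Big)\sqrt{2m+1}\le\frac15.\tag{5}$$
In particular, every window retains a live token.

Fix a block $t$ and put $\Delta_i=b_t(i)-b_{t-1}(i)$. Call $y$ *blind* if it is orthogonal to the columns of $G_t$ and of $(I+M_t)G_{t-1}$. These are at most $2m$ conditions, so any $2m+1$ tokens support a nonzero blind vector. Comparing support functions at a blind $y$ gives
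$$\sum_ib_t(i)|y_i|\ge\sum_jb_{t-1}(j)\,|(y+M_t^\top y)_j|.\tag{6}$$

**Tokens outside the active windows.** If $y$ is supported on these tokens, then $M_t^\top y=0$, and (6) gives $\sum_i\Delta_i|y_i|\ge0$. So at most $2m$ of them have $\Delta_i<0$. Discard those.

**Active windows.** Let $y$ be blind and supported on at most $2m+1$ tokens of the active windows. Write $y_w$ for its restriction to $I_w$. The supports of $y$ and $M_t^\top y$ are disjoint, so (6) and (4) give
$$\sum_i\Delta_i|y_i|\ge\sum_{w\text{ active}}\frac{B_{w-1}}{s_{w+1}}\sum_{j\in I_{w-1}\text{ live}}|((X^w)^\top y_w)_j|.$$
Each discarded column removes at most $\|y_w\|_1$ from the full inner sum. Also, $\|y_w\|_1\le\sqrt{2m+1}\,\|y_w\|_2$. By (3) and (5), the inner sum is at least $N_{w-1}\|y_w\|_2/2$. With (2),
$$\sum_i\Delta_i|y_i|\ge\sum_{w\text{ active}}\gamma_w\|y_w\|_2,\qquad\gamma_w=\frac{\lambda B_{w-1}}{12}.\tag{7}$$

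**Dividing the budget.** In each active window, sort the increments as $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$. Let $m_w\in\{0,\dots,N_w\}$ be largest such that $\Delta_{(p)}<\gamma_w/\sqrt p$ for all $1\le p\le m_w$.

We claim that $\sum_wm_w\le2m$. Otherwise choose $p_w\le m_w$ with $\sum_wp_w=2m+1$. Take a nonzero blind $y$ supported on the first $p_w$ tokens of each sorted window. Then
$$\sum_i\Delta_i|y_i|<\sum_{w:\,p_w\ge1}\frac{\gamma_w\|y_w\|_1}{\sqrt{p_w}}\le\sum_w\gamma_w\|y_w\|_2,$$
which contradicts (7).

Discard the first $m_w$ tokens of each active window. By the maximality of $m_w$, all others have $\Delta_i\ge\gamma_w/\sqrt{m_w+1}$. We may therefore increase $B_w$ by this amount and preserve (4).

**Conclusion.** Each window $w\ge1$ is active in the first or the third block of a round, so Lemma 3 applies with $m'=m$. We have $k\le2k_*$, and both $k_*^4$ and $mk_*^3$ are at most $L^2\ln^2S$. Hence $k^2+mk\le6L^2\ln^2S/k_*^2$, and $\ln W\ge ck_*$. ∎

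### A.7 Lower Bound for Linear Chains

*Proof of Theorem 4.* We discard at most $m+1600m^4$ tokens per window and block. By (2), (3) and $S\ge CL^4(m+1)^8$, at most a tenth of any window is ever discarded, and $10m^2\delta\le1/4$.

Fix a block $t$. Any $x\in\operatorname{Box}(b_{t-1})$ is produced by an admissible symbol vector $\epsilon(x)$ that is linear in $x$. Set the shared symbols to zero. Give a local generator of token $j$, with projected value $g$, the symbol $\operatorname{sign}(g)\,x_j/b_{t-1}(j)$, or zero if $b_{t-1}(j)=0$.

Let $Rx\in\mathbb R^m$ be the shared part of $\Gamma_t\epsilon(x)$. If it vanishes, only local generators of $Z_t$ contribute to the image of $x$. Hence
$$x\in\operatorname{Box}(b_{t-1}),\ \ Rx=0\quad\Longrightarrow\quad|(x+M_tx)_i|\le b_t(i).\tag{8}$$
Below, "live" refers to the state before block $t$.

**The skip connection.** In each window $I_w$, consider the vectors $Re_i$ with $i$ live. Choose among them a basis of their span with maximal volume, and discard its at most $m$ tokens.

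For any other live $i$, Cramer's rule gives $Re_i=\sum_ac_aRe_a$ with $|c_a|\le1$, where $a$ ranges over the basis tokens. The vector
$$x'=B_w\Big(e_i-\sum_ac_ae_a\Big)$$
is admissible in (8), is supported in $I_w$, and has $(x'+M_tx')_i=B_w$. Thus $b_t(i)\ge B_w$.

**The hop.** Let $I_w$ be active and put $N=N_{w-1}$. Let $E$ be the live part of $I_{w-1}$, and let $U\subseteq\mathbb R^E$ be the row space of $R$ restricted to $E$.

Choose an Auerbach basis $(u_a)$ of $U$ for the $\ell_1$ norm. It has at most $m$ vectors with $\|u_a\|_1=1$, and each $u\in U$ has coefficients bounded by $\|u\|_1$. Put
$$E'=\Big\{j\in E:\sum_a|u_a(j)|\le10m/N\Big\}.$$
Markov's inequality gives $|E\setminus E'|\le N/10$, so $|E'|\ge0.8N$.

Let $\sigma_i$ be row $i$ of $X^w$, set to zero outside $E'$. Let $T$ be the set of $i\in I_w$ with $\sum_a|\langle\sigma_i,u_a\rangle|>1/2$. For each $a$, a suitable $y\in\{\pm1\}^T$ and (3) give
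$$\sum_{i\in T}|\langle\sigma_i,u_a\rangle|\le\frac{10m}N\|(X^w)^\top y\|_1\le10m\big(\sqrt{|T|}+\delta|T|\big).$$
Summing over $a$ gives $|T|/2\le10m^2\sqrt{|T|}+|T|/4$. So $|T|\le1600m^4$, and we discard $T$.

For a remaining live $i\in I_w$, we have $|\langle\sigma_i,u\rangle|\le\|u\|_1/2$ for all $u\in U$. By Hahn–Banach, there is $z\in\mathbb R^E$ with $\|z\|_\infty\le1/2$ and $\sigma_i-z\perp U$. Thus
$$x''=\tfrac23B_{w-1}(\sigma_i-z)$$
lies in $\operatorname{Box}(b_{t-1})$ and satisfies $Rx''=0$. By (2),
$$|(M_tx'')_i|\ge\frac23B_{w-1}\,\frac{0.8N-0.5N}{s_{w+1}}\ge\frac{\lambda B_{w-1}}{30}.$$

**Conclusion.** The vectors $x'$ and $x''$ have disjoint supports, so both $x'+x''$ and $x'-x''$ are admissible in (8). One of them gives $b_t(i)\ge B_w+\lambda B_{w-1}/30$. Lemma 3 applies with $m'=0$ and yields
$$\ln W\ge c\min\{k,\ L\ln S/k\}.$$
Since $k=\lceil\sqrt{L\ln S}\rceil$, this proves the theorem after adjusting $c$. ∎

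## B Related Work

**Transformer verification.** The domain we study is due to Duong et al. (2026), who prove its soundness and space bounds. Bonaert et al. (2021) use dense zonotopes for transformers, and Zhang et al. (2026) combine shared symbols with per-token remainders. Xie and Alanwar (2026) characterize when boxes wrap in recurrent models. Path expansions of causal Jacobians, as in §3, appear in Barbero et al. (2024) and Chowdhury (2026). None of these works bounds the number of shared generators that a deep model requires.

**Order reduction.** Existing methods box discarded generators (Kühn, 1998; Girard, 2005), absorb them (Scott et al., 2016), or choose adaptively among such operations (Krsmanović et al., 2026; Xie et al., 2026). All these steps have linear certificates. Theorem 4 therefore covers them whenever their output is a structured zonotope within its budget.

**Sparsification and widths.** Approximating a zonotope by sampling its generators goes back at least to Bourgain et al. (1989). Reis and Rothvoss (2026) achieve relative error $\varepsilon$ with $O(n/\varepsilon^2)$ generators, which is still at least the dimension. Our bucket levels follow Bentley and Saxe (1980) and resemble Kühn's cascade. The gap between nonlinear and linear low-dimensional approximation is familiar from the theory of widths (Kashin, 1977). The hop estimate in §A.7 is an $\ell_1$ analogue of matrix rigidity (Valiant, 1977).

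**Our approach.** The sampling lemma and the bucket levels are borrowed. What is new, to our knowledge, is the trade-off between depth and shared generators, the budget-division argument that proves it tight up to logarithmic factors, and the separation between linear and general chains.
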